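# An Impossibility Theorem for Distributed Bayesian Data Fusion with Belief-Dependent Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Weighted Exponential Product (WEP) rule never counts common information twice, and its weights are commonly optimized from the beliefs being fused. This paper shows that such optimization can make independent, correctly specified sensors certain of a false parameter. We associate with a pairwise weight rule its *profile*, the limiting weight as both beliefs concentrate on one hypothesis. With three hypotheses, every rule that meets a smoothness and nondegeneracy condition and has a nonconstant profile reaches a false consensus with positive probability on some periodically connected directed network, although each sensor would learn the truth alone. We deduce that Chernoff fusion is consistent on all periodically connected, identifiable networks with pairwise fusion if and only if there are at most two hypotheses. On suitable large finite parameter sets, it fails with probability arbitrarily close to one for two identical static sensors with uniform priors. Finally, we give a locally checkable budget within which arbitrary data-dependent weights remain consistent. Throughout, parameter sets and alphabets are finite, likelihoods are positive, and schedules are fixed in advance.**

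***Index Terms*—Bayesian Consistency, Chernoff Fusion, Distributed Data Fusion**

## I. Introduction

Robots that share beliefs over an ad-hoc network cannot tell which measurements those beliefs have in common. The usual remedy is the Weighted Exponential Product (WEP) rule, a normalized geometric mean that counts common information once for every choice of weights [2], [3]. Since every choice is safe in this sense, the weights are often selected by an information-theoretic criterion. Chernoff, Shannon and minimum-information-loss fusion are examples [4]–[7].

Li, Zhou and Zhang [1] observed that these methods have no guarantee of converging to the true parameter. They studied weights determined by the communication graph and left other trust strategies to future work. For weights fixed in advance, exponential convergence is known [8], [9]. This leaves open whether the optimized rules lack only a proof or are actually inconsistent.

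The closest results concern rules that aggregate each hypothesis separately. Molavi, Tahbaz-Salehi and Jadbabaie [10] proved learning under a bound on the logarithmic curvature of the aggregator, which excludes rules that follow the most extreme opinion. Oukaci, Rodríguez Farrés and Cerquides [11] extended this to heterogeneous, time-varying aggregators, which they express through belief-dependent weights that differ between hypotheses. These results do not cover an optimized WEP rule, where one weight is computed from the whole belief and applied to every hypothesis. Other known defects of optimized pooling concern cardinality distributions [12] and the order of fusion [13], rather than long-run learning.

In this paper, we show that the shared weight is a general source of inconsistency. When one hypothesis dominates, the weight is decided by the disagreement about the runner-up. That disagreement can be correlated with the evidence about a third hypothesis, the true one. Evidence against the truth then receives systematically more weight than evidence for it.

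Our main result, Theorem V.2, shows that for regular rules *any* dependence of the limiting weight on this disagreement can be exploited with only three hypotheses. The dependence may be arbitrarily weak and may favor either sensor. Theorem V.3 shows that, for symmetric rules invariant under merging hypotheses, two identical sensors suffice if the parameter set is large. Theorem V.4 settles the three criteria named above. To our knowledge, the inconsistency of Chernoff fusion on a finite parameter set has not been established before. Theorem V.5 then gives a way to use data-dependent weights safely.

## II. Background on Bayesian Data Fusion

A network of $N$ sensors estimates $\theta^*$ in a finite set $\Theta$. Norms are maximum norms, and inequalities between vectors hold coordinatewise.

### A. Measurement Model

At instant $k$, sensor $i$ is at a location $x_k^i$ in a finite workspace and observes $z_k^i\sim p^i(\cdot|\theta^*,x_k^i)$. Alphabets are finite, likelihoods and priors are positive, and all measurements are independent. As in [1], a sensor may skip a measurement. Locations and directed communication graphs are fixed in advance.

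### B. Distributed Bayesian Data Fusion

Each sensor fuses and then updates:

$$\hat\pi_k^i(\theta)=\frac1{Z_k^i}\prod_j\pi_{k-1}^j(\theta)^{\Omega_k[i,j]},\qquad \pi_k^i(\theta)\propto p^i(z_k^i|\theta,x_k^i)\,\hat\pi_k^i(\theta).$$

Here $Z_k^i\le1$ is the normalizer, and row $i$ of $\Omega_k$ is a probability vector supported on $i$ and its current neighbors. Let $\ell_k^i(\theta)=\log[\pi_k^i(\theta)/\pi_k^i(\theta^*)]$, and let $\xi_k^i(\theta)$ be the log-likelihood ratio of $z_k^i$ for $\theta$ against $\theta^*$. Then

$$\ell_k^i=\sum_j\Omega_k[i,j]\,\ell_{k-1}^j+\xi_k^i,\qquad \mathbb E e^{\xi_k^i(\theta)}=1.\tag{1}$$

### C. Information-Theoretic Weights

A network is *pairwise* if each sensor has at most one neighbor at each instant. A *weight rule* $\omega(p,q)\in[0,1]$ makes a sensor with belief $p$, on receiving $q$, form $\hat\pi\propto p^\omega q^{1-\omega}$.

Chernoff fusion equates $D_{\rm KL}(\hat\pi\|p)$ and $D_{\rm KL}(\hat\pi\|q)$. Shannon fusion minimizes the entropy of $\hat\pi$. Minimum-information-loss fusion minimizes $D_{\rm KL}(\nu\|\hat\pi)$, where $\nu\propto pq$. Bhattacharyya fusion takes $\omega=1/2$ [5]–[7].

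We also consider the *Rényi rule* of order $r>0$. It equates the Rényi divergences $D_r(\hat\pi\|p)$ and $D_r(\hat\pi\|q)$, with $\omega=1/2$ when $p=q$. Order $1$ is Chernoff fusion.

## III. Problem Formulation

**Definition III.1** (Consistency). A network is *admissible* if, for some $T$, the following hold in every window of $T$ instants: the union of the graphs is strongly connected, and each $\theta\ne\theta^*$ gives some measurement a law different from its law under $\theta^*$. *Uniform consistency* means that $\pi_k^i(\theta^*)\to1$ for all $i$, w.p.1. A weight rule is *universally consistent on* $\Theta$ if this holds for all admissible pairwise networks and all priors.

For $\Theta=\{0,1,2\}$ and $\theta^*=0$, identify a belief with its log-odds $\ell=(\ell_1,\ell_2)$, and put

$$y(\ell)=\ell_2-\ell_1,\qquad \rho(\ell)=\min\{\ell_1-\ell_2,\ \ell_2\}.$$

Large $\rho$ means $\pi(1)\gg\pi(2)\gg\pi(0)$. A *false consensus* is the event that $\rho(\ell_k^i)\to\infty$ for all $i$ while the differences $\ell_k^i-\ell_k^j$ stay bounded.

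**Definition III.2** (Profile). A sequence of pairs $(\ell^n,\tilde\ell^n)$ is *deep* if $\rho(\ell^n)\to\infty$ and $\ell^n-\tilde\ell^n$ is bounded. A rule has *profile* $w$ if $\omega(\ell^n,\tilde\ell^n)\to w(d)$ along every deep sequence with $y(\ell^n-\tilde\ell^n)\to d\neq0$. It is *regular* if, in addition, $w$ extends to a $C^1$ function $\mathbb R\to(0,1)$ and $\limsup\omega<1$ along every deep sequence.

**Definition III.3** (Invariances). A rule is *symmetric* if $\omega(p,q)=1-\omega(q,p)$. A rule defined on all finite sets is *mergeable* if its value is unchanged by relabeling hypotheses and by merging hypotheses that have the same ratio $p/q$.

**Problem 1.** Determine whether belief-dependent weight rules are universally consistent, and find data-dependent weights that guarantee uniform consistency.

## IV. Fusion Circuits

### A. Preliminary Lemmas

Write $I(u)=\int_0^1e^{tu}dt$.

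**Lemma IV.1.** *Every Rényi rule is well defined, symmetric, mergeable and regular. Its profile is*

$$w_r(d)=\frac1{rd}\log\frac{I(d)}{I((1-r)d)}=\frac12+\frac{2-r}{24}\,d+O(d^3).$$

*The rule of order $2$ is Bhattacharyya fusion.*

*Proof.* The function $w_r$ is analytic, and the expansion follows from $\log I(u)=u/2+u^2/24+O(u^4)$. The ratio $I(d)/I((1-r)d)$ is an average of $e^{rtd}$ over $t\in(0,1)$, so $0<w_r<1$.

Put $\lambda_\theta=\log[p(\theta)/q(\theta)]$. The balance equation reads $\sum_\theta q(\theta)\lambda_\theta e^{r\omega\lambda_\theta}I((1-r)\lambda_\theta)=0$. Subtracting $\sum_\theta(p(\theta)-q(\theta))=0$ gives

$$\sum_\theta(p(\theta)-q(\theta))\big(e^{r\lambda_\theta(\omega-w_r(\lambda_\theta))}-1\big)=0.\tag{2}$$

Each term with $\lambda_\theta\ne0$ is strictly increasing in $\omega$ and vanishes at $w_r(\lambda_\theta)$. So for $p\neq q$ there is a unique root, and it lies between the extreme values of $w_r(\lambda_\theta)$. Symmetry and mergeability follow, and $w_2\equiv1/2$ gives the last claim.

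Along a deep sequence the $\lambda_\theta$ are bounded, so $\limsup\omega<1$. Moreover, $q(0)=o(q(2))$ and $\lambda_1=O(q(2))$. If the $y$-difference tends to $d\ne0$, then $\lambda_2\to d$. After dividing (2) by $q(2)$, the terms $\theta=0,1$ tend to zero, which forces $\omega\to w_r(d)$. ∎

A finitely valued random vector $\xi$, indexed by the false hypotheses, is *feasible* if $\mathbb Ee^{\xi(\theta)}\le1$ for each $\theta$. Set $\xi(\theta^*)=0$.

**Lemma IV.2** (Completion). *For feasible $\xi$ and $0<\epsilon<1/2$, there is a positive measurement model with linearly independent likelihoods and three kinds of outcomes:*

- *ordinary outcomes, of total probability $1-2\epsilon$, given which the log-likelihood ratio has the law of $\xi$;*
- *a null outcome, of probability $\epsilon$, with log-likelihood ratio $0$;*
- *one tag for each hypothesis, with log-likelihood ratios of norm at most $\log(2/\epsilon)$.*

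*If $\xi=0$, the tag of a false hypothesis doubles its odds against $\theta^*$ and leaves the other odds unchanged.*

*Proof.* Under $\theta$, give each value $z$ of $\xi$ the probability $(1-2\epsilon)\mathbb P(\xi=z)e^{z(\theta)}$, and give the null outcome probability $\epsilon$. The remaining mass $m_\theta$ lies in $[\epsilon,1]$, with $m_{\theta^*}=\epsilon$. Give tag $\theta'$ the probability $m_\theta(1+\mathbf 1_{\theta'=\theta})/(|\Theta|+1)$. This square matrix of tag probabilities is invertible, and the other claims follow by inspection. ∎

**Lemma IV.3** (Escape). *Let $\zeta_n$ be bounded i.i.d. vectors with $\mathbb E\zeta_1>0$. Suppose $U_n\ge U_{n-1}+\zeta_n$ whenever $\min U_s\ge R$ for all $s<n$. For each $\delta>0$ there is $R'$, depending only on $\delta$, $R$ and the law of $\zeta_1$, with the following property. If $\min U_0\ge R'$, then with probability at least $1-\delta$, $\min U_n$ stays at least $R$ and grows at least linearly.*

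*Proof.* By the strong law, the partial sums of the $\zeta_n$ grow linearly and are bounded below w.p.1. On the event that they never fall below $R-R'$, induction gives $U_n\ge U_0+\zeta_1+\dots+\zeta_n$. ∎

### B. Amplification

For the rest of this section, fix a nonconstant $C^1$ function $w:\mathbb R\to(0,1)$, and put $f(d)=d\,w(d)$.

A *circuit* is a finite acyclic graph with input nodes and one output node. Each node carries a vector in $\mathbb R^2$ and may have any number of children. There are two kinds of non-input nodes:

- A *gate* with parents $\ell^a,\ell^b$ carries $w(d)\ell^a+(1-w(d))\ell^b$, where $d=y(\ell^a-\ell^b)$.
- A *measurement node* adds an independent feasible vector to its parent.

Translating all inputs by one vector translates the output by that vector.

A *gadget* is a circuit without measurement nodes, with one distinguished input and a prescribed $y$-value for each other input. Its output is a convex combination of its inputs. When the distinguished input has $y$-value $s$, let $W(s)$ be its coefficient and $h(s)$ the $y$-value of the output. The *jet* of the gadget is

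$$(h,A,W,V)=(h(0),h'(0),W(0),W'(0)),$$

and its *sensitivity* is $S=V/W$ when $W>0$.

**Lemma IV.4.** *There are gadgets with $|A|\le2$, $W>0$ and $|S|$ arbitrarily large.*

*Proof.* Let $\mathcal J$ be the closure of the set of jets. It suffices to find elements of $\mathcal J$ with $0\le A\le1$, $W>0$ and $|S|$ arbitrarily large.

The set $\mathcal J$ contains the input jet $(0,1,1,0)$ and the constant jets $(c,0,0,0)$. It is closed under two continuous operations. *Gating* jets $a,b$, with $d=h_a-h_b$ and $w,w',f'$ evaluated at $d$, gives $h=h_b+f(d)$ and

$$\begin{aligned}A&=f'A_a+(1-f')A_b,\qquad W=wW_a+(1-w)W_b,\\ V&=wV_a+(1-w)V_b+w'(A_a-A_b)(W_a-W_b).\end{aligned}\tag{3}$$

*Series connection* feeds the output of $a$ into the distinguished input of $b$, whose prescribed values are translated by $h_a$. It gives

$$(h_a+h_b,\ A_aA_b,\ W_aW_b,\ V_aW_b+A_aW_aV_b).$$

Thus $n$ copies of one jet in series have $(h,A,W)$-components $(nh,A^n,W^n)$ and sensitivity

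$$S(1+A+\dots+A^{n-1}).\tag{4}$$

Suppose first that $f'(d)\in\{0,1\}$ for some $d$. Then $dw'(d)=f'(d)-w(d)\ne0$. Gating the input with a constant at difference $d$, in the appropriate order, gives $A=1$ and $S\neq0$. Now (4) proves the lemma. Since $f'(0)=w(0)$, we may therefore assume $0<f'<1$ everywhere.

**(Step 1).** We show that $h$ can be shifted without changing the rest of a jet.

Reversing the sign of $y$ and exchanging the parents of every gate turns gadgets for $w$ into gadgets for $1-w$. This preserves $A$, $W$ and $|S|$. We may thus assume $w(R)\le1/2$ for arbitrarily large $R$. Fix such an $R\ge1$.

The iterates $f^k(R)$ decrease to $0$. Since $f$ is increasing and $f(R)\le R/2$, for large $k$ we have

$$f^k(R/2)\ge f^{k+1}(R)\ge\tfrac12w(0)f^k(R).$$

The mean value theorem for $\log f^k$ gives $c\in[R/2,R]$ such that $u=f^k(c)$ and $u'=(f^k)'(c)$ satisfy $0<u'\le Cu/R$, where $C=2\log(2/w(0))$.

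Start from the constant $c$ and gate it $k$ times with the input, always using the input as second parent. This gadget has

$$h(s)=s+f^k(c-s),\qquad W(s)=1-\frac{f^k(c-s)}{c-s}.$$

Its jet is

$$\Big(u,\ 1-u',\ 1-\frac uc,\ \frac{u'}c-\frac u{c^2}\Big)=(u,1,1,0)+O(u/R).$$

Given $a>0$, connect $\lfloor a/u\rfloor$ copies in series. Let $k\to\infty$, so that $u\to0$, and then let $R\to\infty$. This gives $(a,1,1,0)\in\mathcal J$.

Series connection with this jet raises $h$ alone. Hence (3) can be applied to any two elements of $\mathcal J$ at any chosen difference $d$.

**(Step 2).** Choose $d\ne0$ with $w'(d)\ne0$, so that $f'(d)\ne w(d)$. One of the pairs $(f',w)$ and $(1-f',1-w)$, evaluated at $d$, has the form $(\phi,\psi)$ with $0<\phi<\psi<1$.

Start from a constant jet. Gate it $k\ge1$ times with the input at difference $d$, keeping the running jet in the position corresponding to $(\phi,\psi)$. By (3),

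$$1-A_k=\phi^k,\qquad 1-W_k=\psi^k,\qquad V_{k+1}=\psi V_k+w'(d)\phi^k\psi^k.$$

As $V_0=0$, this gives $|S_k|\ge|V_k|\ge|w'(d)|\psi^{k-1}$. By (4), long series of this jet have absolute sensitivity approaching

$$|S_k|/\phi^k\ \ge\ |w'(d)|\,(\psi/\phi)^k/\psi,$$

which is unbounded in $k$. ∎

### C. A Circuit That Favors Both False Hypotheses

Call $\mu\in\mathbb R^2$ *attainable* if some sequence of single-input circuits, fed with $0$, has uniformly bounded outputs converging to $\mu$ in probability. Deterministic nonpositive vectors are feasible. So $0$ is attainable, and so is every vector below an attainable one.

The next proof removes noise by combining independent copies, in the spirit of von Neumann [14].

**Lemma IV.5.** *There are reals $a_1,\dots,a_J$, a probability vector $\lambda$ and $\eta>0$ with the following property. If $\mu^1,\dots,\mu^J$ are attainable and $y(\mu^j)-a_j$ does not depend on $j$, then $\sum_j\lambda_j\mu^j+\eta\mathbf1$ is attainable.*

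*Proof.* Put

$$\chi=\sqrt{w(0)^2+(1-w(0))^2}<1,\qquad L=\max_{|d|\le1}|w'(d)|,\qquad K=\frac{2\sqrt2L}{1-\chi}.$$

Take a gadget from Lemma IV.4 with $|S|>15K+3$. Let $a_1=0$ correspond to its distinguished input, and let $a_2,\dots,a_J$ be its prescribed values.

Set $(b_1,b_2)=(1,2)$ if $S>0$, and $(b_1,b_2)=(-2,-1)$ otherwise. For small $t>0$ and a fair sign $\varepsilon$, the vector

$$\xi_\theta=\log(1+\varepsilon b_\theta t),\qquad\theta=1,2,$$

is feasible, and $y(\xi)=\varepsilon t+O(t^2)$.

Let $\mathcal C_0$ be the gadget with $\xi$ added to its distinguished input. Let $\mathcal C_{m+1}$ gate two copies of $\mathcal C_m$ that share their inputs and have independent measurements. On the inputs $\mu^j$, the output of $\mathcal C_m$ is

$$\sum_j\Lambda_j^m\mu^j+\Gamma^m.$$

Here $\Lambda^m$ is a random probability vector and $\|\Gamma^m\|\le\max\|\xi\|$. The law of $(\Lambda^m,\Gamma^m)$ does not depend on the $\mu^j$, because gates see only differences of $y$-values. Since $\Gamma^0=W(y(\xi))\xi$,

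$$\mathbb E\Gamma^0_\theta=W(0)\Big(Sb_\theta-\frac{b_\theta^2}2\Big)t^2+o(t^2)\ \ge\ W(0)(|S|-3)t^2\tag{5}$$

for small $t$.

Because $|A|\le2$, the two possible $y$-values of the output of $\mathcal C_0$ differ by at most $5t$. By convexity, every gate joining two copies sees a difference $|d|\le5t$.

Let $X_m$ be any coordinate of $(\Lambda^m,\Gamma^m)$, with standard deviation $\sigma_m$ and independent copy $X_m'$. Then

$$X_{m+1}=w(0)X_m+(1-w(0))X_m'+(w(d)-w(0))(X_m-X_m').$$

The last term has $L^2$ norm at most $5\sqrt2Lt\sigma_m$. For small $t$, therefore,

$$\sigma_{m+1}\le\tfrac{1+\chi}2\sigma_m,\qquad|\mathbb EX_{m+1}-\mathbb EX_m|\le5\sqrt2Lt\sigma_m.$$

So $X_m$ converges in $L^2$ to a constant within $5Kt\sigma_0$ of $\mathbb EX_0$.

For the coordinates of $\Gamma$ we have $\sigma_0\le3W(0)t$. By (5), their limits are at least

$$\eta:=W(0)(|S|-3-15K)t^2>0.$$

Fix such a $t$, and let $\lambda=\lim\Lambda^m$.

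Finally, feed $\mathcal C_m$ with circuits approximating the $\mu^j$. For fixed $m$ and fixed measurements, its output is continuous in its inputs. Its norm is at most the largest input norm plus $\max\|\xi\|$. A diagonal sequence therefore attains $\sum_j\lambda_j\mu^j+\lim\Gamma^m$, which dominates the required vector. ∎

The inputs in Lemma IV.5 must disagree by prescribed amounts, and creating disagreement costs evidence. The next lemma shows that $n$ uses of the gain $\eta$ cost only $O(\sqrt n)$.

**Lemma IV.6.** *There is a single-input circuit whose output $\zeta$ on input $0$ satisfies*

$$\mathbb E(\zeta_1-\zeta_2)>3/4,\qquad\mathbb E\zeta_2>3/4,$$

*and in which every gate sees $d\ne0$ for every outcome of the measurements.*

*Proof.* Put $\tilde a_j=a_j-\sum_i\lambda_ia_i$. For real $c$, define

$$\mu_0(c)=(\min\{-c,0\},\min\{c,0\}),\qquad \mu_{n+1}(c)=\sum_j\lambda_j\mu_n(c+\tilde a_j)+\eta\mathbf1.$$

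By induction and Lemma IV.5, $\mu_n(c)$ is attainable and $y(\mu_n(c))=c$.

Let $\Sigma_n$ be a sum of $n$ independent steps equal to $\tilde a_j$ with probability $\lambda_j$. The steps have mean zero, so

$$\mu_n(-1)=\mathbb E\mu_0(-1+\Sigma_n)+n\eta\mathbf1\ \ge\ \big(n\eta-1-\sqrt n\max_j|\tilde a_j|\big)\mathbf1.$$

Hence $(2,1)$ is attainable. Bounded convergence gives a circuit satisfying the two strict inequalities.

Now treat its gates in topological order. Between each gate and its first parent, insert a deterministic measurement $(0,-\epsilon)$. Choose $\epsilon>0$ outside the finite set of values that would make $d=0$ for some outcome. By continuity, sufficiently small choices preserve the inequalities. ∎

## V. Convergence Analysis

*Nominal matrices* are deterministic row-stochastic matrices $P_k$ whose entries are at least some $\beta>0$ on the diagonal and on current links, and zero elsewhere. The Perron matrices of [1] are examples when their positive entries, including the diagonal, are bounded below.

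On an admissible network, every product of $M=NT$ consecutive nominal matrices has all entries at least $\beta^M$. Indeed, each window enlarges the set of sensors reached from a given one. By compactness, there are probability row vectors $v_k$ with $v_{k-1}=v_kP_k$, and their entries are at least $\beta^M$.

Let $\bar\ell_k$ solve (1) with $P_k$ in place of $\Omega_k$. The first assertion below is standard; see [8], [9].

**Lemma V.1.** *On an admissible network, w.p.1, $\limsup_k\bar\ell_k^i(\theta)/k<0$ for all $i$ and $\theta\neq\theta^*$. On the event $\Omega_k-P_k\to0$, also $\ell_k-\bar\ell_k=o(k)$.*

*Proof.* Fix $\theta$. Products of $M$ nominal matrices contract the range of a vector by the factor $1-\beta^M$, and the $\xi_k$ are bounded. So the range of $\bar\ell_k$ across sensors is bounded.

Next, $v_k\bar\ell_k=v_0\ell_0+\sum_{t\le k}v_t\xi_t$. The summands are bounded and independent. Their means are nonpositive and total at most some $-c<0$ in every window. The strong law gives the first claim.

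The difference $e_k=\ell_k-\bar\ell_k$ satisfies

$$e_k=\Omega_ke_{k-1}+(\Omega_k-P_k)\bar\ell_{k-1}.$$

The rows of $\Omega_k-P_k$ sum to zero and $\bar\ell_{k-1}$ has bounded range. Thus $\|e_k\|\le\|e_{k-1}\|+o(1)$ on the stated event. ∎

**Theorem V.2** (Impossibility). *Let $\Theta=\{0,1,2\}$ and $\theta^*=0$.*

*(i) For every regular rule with nonconstant profile, there is an admissible pairwise network on which a false consensus has positive probability from every common prior. This probability tends to one as $\rho$ of the prior tends to infinity. On an event with these same properties, every $\pi_k^i(1)$ tends to one exponentially. Each sensor would be consistent without communication.*

*(ii) If a rule tends to a single constant in $(0,1)$ along all deep sequences, then false consensus has probability zero on every admissible pairwise network.*

*Proof.* For (ii), let $P_k$ use the limiting constant as its self-weight whenever a sensor has a neighbor. On a false consensus, $\Omega_k-P_k\to0$. Lemma V.1 then gives $\ell_k^i\to-\infty$ w.p.1 on that event, a contradiction.

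The proof of (i) has three steps.

**(Step 1).** Take the circuit of Lemma IV.6 and delete the nodes with no path to the output. Number the nodes $0,\dots,n$ in topological order, with input $0$ and output $n$. Assign one sensor to each node, and complete all measurements by Lemma IV.2 with a small $\epsilon$. The network repeats the following period, in which sensors not mentioned are idle.

> **Algorithm 1: One Period of the Network**
> 1. All sensors simultaneously take the completed measurement for $\xi=0$.
> 2. For $i=1,\dots,n$, sensor $i$ listens to its first parent for $L$ instants. If node $i$ is a gate, the sensor then listens once to its second parent. Otherwise it takes that node's completed measurement.
> 3. Sensor $0$ listens to sensor $n$ for $L$ instants.

Every node lies on a path from the input to the output, so the union graph is strongly connected. By line 1, the network is admissible and each sensor alone is consistent.

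Let $H$ be the sum, over the measurements in a period, of the largest norms of their log-likelihood ratios. Then $H=O(\log(1/\epsilon))$. The probability that some outcome in a period is not ordinary is $O(\epsilon)$. Neither estimate depends on $L$.

**(Step 2).** Let $\ell$ be the value of sensor $0$ at the start of a period. Suppose that $\rho(\ell)\ge R$ and that all sensors are within $2H+2$ of $\ell$. By convexity, they remain within $3H+2$ of $\ell$ throughout the period.

By regularity, there is $\alpha>0$ such that all weights in the period are at most $1-\alpha$ once $R$ is large. Listening for $L$ instants therefore copies a value with error at most $(6H+4)(1-\alpha)^L$. Take $L$ large enough that this is at most $1/(n+1)$.

There are $n+1$ copying operations. By induction along the schedule, all sensors end the period within $H+1$ of $\ell$. They are therefore within $2H+2$ of the new value of sensor $0$.

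Suppose now that all outcomes in the period are ordinary. As $L,R\to\infty$, the value computed by each sensor, minus $\ell$, tends to the value of its node in the circuit. This follows by induction on the nodes. Copying errors tend to zero, and each gate receives a deep sequence with a nonzero limiting difference.

The convergence is uniform over the allowed starting states and the finitely many outcomes. We can thus fix $L,R$ so that sensor $0$ moves by the circuit output $\zeta$, with error at most $1/8$.

**(Step 3).** Let $U_t=(\ell_1-\ell_2,\ell_2)$ for sensor $0$ after $t$ periods, starting from a common belief. As long as $\min U$ has stayed at least $R$, Step 2 bounds its increment below by

$$\begin{cases}(\zeta_1-\zeta_2,\ \zeta_2)-\frac14\mathbf1&\text{if all outcomes are ordinary,}\\ -(2H+2)\mathbf1&\text{otherwise.}\end{cases}$$

These bounds are i.i.d. across periods, with mean at least $\frac12-O(\epsilon\log(1/\epsilon))$ in each coordinate. We choose $\epsilon$, before $L$ and $R$, to make this positive. Lemma IV.3 gives an exponentially fast false consensus with probability tending to one as $\rho$ of the common belief tends to infinity.

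It remains to reach such a belief from an arbitrary common prior. With positive probability, in three consecutive periods all measurements in line 2 are null, and all sensors receive tag $1$, then tag $1$, then tag $2$ in line 1. Their beliefs then remain identical, whatever the weights, and move by $(2\log2,\log2)$. Finitely many repetitions make $\rho$ as large as required. Later measurements are independent of this event. ∎

*Remark 1.* This network satisfies all three cooperative consistency conditions of [1], including linear independence of the likelihoods. The difference is that the weights in [1] do not depend on the data. Part (i) also applies to any multi-neighbor method whose restriction to one neighbor is regular with nonconstant profile.

The network above is directed and may be very large. With more hypotheses, the cost of creating disagreement can be shared among many runners-up, and the smallest network suffices.

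**Theorem V.3** (Two Identical Sensors). *Let a symmetric, mergeable rule have a profile that is not identically $1/2$. For every $\delta>0$, there are a finite set $\Theta$ and a positive measurement model with linearly independent likelihoods for which the following holds.*

*Two static sensors with this model and uniform priors measure and exchange beliefs at every instant. With probability at least $1-\delta$, both beliefs in $\theta^*$ tend to zero exponentially.*

*Proof.* **(Step 1).** Symmetry gives $w(-d)=1-w(d)$. Choose $d\ne0$ with $w(d)>1/2$, and set

$$a_\pm=\frac1{1+e^{\pm d}},\qquad t_\pm=a_\pm\mp\tau,\qquad u_\pm=\log\frac{a_\pm}{t_\pm}.$$

Fix $\tau>0$ so small that $t_\pm>0$ and

$$\eta:=\sum_\pm t_\pm w(\pm d)u_\pm=(2w(d)-1)\tau+O(\tau^2)>0.\tag{6}$$

Partition the false hypotheses into blocks $B_0,\dots,B_m$. Define $\xi$ as follows.

- With probability $1-\kappa$, the sensor is *silent* and $\xi=0$.
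- With probability $\kappa$, it *inspects* a uniform $j\in\{1,\dots,m\}$ and draws a sign with probabilities $t_\pm$. Then $\xi=u_\pm\pm d$ on $B_j$, and $\xi=u_\pm$ on all other blocks.

This vector is feasible because $a_\pm e^{\pm d}=a_\mp$. In every case, subtract $\kappa\eta$ on $B_1\cup\dots\cup B_m$, which preserves feasibility. Complete the result with $\epsilon=\kappa^2$.

**(Step 2).** By symmetry, the sensors hold the same belief $\hat\pi_k$ after each fusion. Let $U_k$ list the quantities

$$\log\frac{\hat\pi_k(B_0)}{\hat\pi_k(B_j)},\qquad\log\frac{\hat\pi_k(B_j)}{\hat\pi_k(\theta^*)},\qquad1\le j\le m.$$

Below, implied constants depend only on $d$ and $\tau$. There are three cases.

*Both sensors are silent.* The log-odds change by $0$ on $B_0$ and by $-\kappa\eta$ on the other blocks.

*One is silent and the other inspects $j$.* This has probability $2\kappa+O(\kappa^2)$. The ratio of their posteriors is constant on each of three cells: $\{\theta^*\}$, the false hypotheses outside $B_j$, and $B_j$. Merge these cells and label them $0,1,2$.

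The merged beliefs have $\rho\ge\min U_k-O(1)$, a bounded difference, and $y$-difference exactly $\pm d$. Given $\alpha>0$, the inspecting sensor's weight $\omega$ is therefore within $\alpha$ of $w(\pm d)$ whenever $\min U_k\ge R$. Here $R$ does not depend on the block sizes. The log-odds change as in the first case, plus $\omega u_\pm$ on every block and a further $\pm\omega d$ on $B_j$.

*Any other outcome.* This has probability $O(\kappa^2)$ and changes each coordinate of $U_k$ by $O(\log(1/\kappa))$.

By (6), the main term of the mean log-odds increment is $2\kappa\eta$ on $B_0$ and $\kappa\eta$ on the other blocks. Hence, when $\min U_k\ge R$, the increments of $U_k$ dominate bounded i.i.d. vectors whose coordinates have mean

$$\kappa\eta-O\big(\kappa\alpha+\kappa/m+\kappa^2\log(1/\kappa)\big).$$

This is positive for small $\alpha$, $1/m$ and $\kappa$. The law of the dominated vectors does not depend on the block sizes.

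Finally, take $|B_0|=n^2$ and $|B_j|=n$ for $j\geq1$. The uniform prior gives $U=(\log n)\mathbf1$. For large $n$, Lemma IV.3 shows that $\hat\pi_k(\theta^*)\to0$ exponentially with probability at least $1-\delta$. The same holds for $\pi_k^i(\theta^*)$, since log-likelihood ratios are bounded. ∎

**Theorem V.4** (Classical Rules).

*(i) If $|\Theta|\ge3$, the Rényi rule of order $r$ is universally consistent if and only if $r=2$. For $r\neq2$, the conclusion of Theorem V.3 also holds.*

*(ii) Chernoff fusion is universally consistent if and only if $|\Theta|\le2$.*

*(iii) Shannon and minimum-information-loss fusion are not universally consistent even for $|\Theta|=2$.*

*Proof.* (i) For $r=2$, apply Lemma V.1. For $r\ne2$, Lemma IV.1 verifies the assumptions of Theorems V.2 and V.3. If $|\Theta|>3$, split hypothesis $2$ into copies with the same likelihoods. With a common prior, mergeability leaves the merged dynamics unchanged.

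(ii) By (i), only $\Theta=\{0,1\}$ with $\theta^*=0$ remains. Write $O_p=p(1)/p(0)$, and let

$$\mathrm{LM}(a,b)=\int_0^1a^tb^{1-t}dt=\frac{a-b}{\log a-\log b}$$

be the logarithmic mean. The Chernoff equation $\sum_\theta\hat\pi(\theta)\log[p(\theta)/q(\theta)]=0$ gives

$$O_{\hat\pi}=\frac{\mathrm{LM}(p(1),q(1))}{\mathrm{LM}(p(0),q(0))}=\frac{\int_0^1O_p^tO_q^{1-t}\,p(0)^tq(0)^{1-t}dt}{\int_0^1p(0)^tq(0)^{1-t}dt}.$$

The two factors in the upper integral are oppositely monotone in $t$. Chebyshev's integral inequality yields

$$O_{\hat\pi}\le\mathrm{LM}(O_p,O_q)=\frac{\sqrt{O_p}+\sqrt{O_q}}2\,\mathrm{LM}\big(\sqrt{O_p},\sqrt{O_q}\big)\le\Big(\frac{\sqrt{O_p}+\sqrt{O_q}}2\Big)^2.$$

Consequently, $m_k^i=\mathbb Ee^{\ell_k^i/2}$ satisfies $m_k\le Q_kP_km_{k-1}$. Here $P_k$ has Bhattacharyya weights, and $Q_k$ is diagonal with entries $\mathbb Ee^{\xi_k^i/2}\le1$.

In each window some diagonal entry is at most $1-c$, for a fixed $c>0$. Every product of $T+M$ consecutive matrices $Q_kP_k$ therefore has row sums at most $1-c\beta^M$. So $m_k$ decays geometrically. Markov's inequality and the Borel–Cantelli lemma give consistency.

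(iii) If both log-odds are positive, both rules return the larger. For Shannon fusion, this is because entropy decreases with positive log-odds. For minimum information loss, the log-odds of $\nu$ is their sum, and the divergence decreases as that value is approached from below.

Let two sensors exchange beliefs at every instant. Let each observe $\xi=\log2$ with probability $1/3$, and $\xi=-\log2$ otherwise. While their common log-odds exceeds $\log 2$, its mean increment is

$$\mathbb E\max(\xi^1,\xi^2)=(\log2)/9>0.$$

From a common prior, a finite run in which both observe $\log2$ reaches any level. Apply Lemma IV.3. ∎

Part (iii) is the familiar failure of following the most extreme opinion [10], [11]. Chernoff fusion does the opposite near a vertex: it favors the less confident sensor, and it still fails.

We finish with a sufficient condition. Its proof uses the prior-to-posterior ratio martingale; see [15].

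**Theorem V.5** (Trust Budget). *Consider an admissible network, not necessarily pairwise, with nominal matrices $P_k$. Fix $0\le\gamma<1$. Let $\Omega_k$ be any function of the earlier measurements such that, for all $i$ and $k$,*

$$D_{\rm KL}\big(\Omega_k[i,\cdot]\,\big\|\,P_k[i,\cdot]\big)\le-\gamma\log Z_k^i.\tag{7}$$

*Then uniform consistency holds, and $\ell_k-\bar\ell_k=o(k)$ w.p.1. With uniform priors, $\mathbb P(\pi_k^i(\theta^*)\le\epsilon)\le\epsilon|\Theta|$ for all $i$, $k$ and $\epsilon>0$.*

*Proof.* Put $Y_k^i=1/\pi_k^i(\theta^*)\ge1$. Summing over the measurement alphabet gives $\mathbb E[Y_k^i\mid\text{past}]=1/\hat\pi_k^i(\theta^*)$.

For probability vectors $\omega$ and $P$, Jensen's inequality gives $\prod_jY_j^{\omega_j}\le e^{D_{\rm KL}(\omega\|P)}\sum_jP_jY_j$. With (7), this yields

$$\mathbb E[Y_k^i\mid\text{past}]\le(Z_k^i)^{1-\gamma}(P_kY_{k-1})_i\le(P_kY_{k-1})_i-\big(1-(Z_k^i)^{1-\gamma}\big).\tag{8}$$

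With uniform priors, induction gives $\mathbb EY_k^i\le|\Theta|$. The probability bound follows from Markov's inequality.

For general priors, multiply (8) by the $i$th entry of $v_k$, take expectations, and sum:

$$\beta^M\sum_{k,i}\mathbb E\big[1-(Z_k^i)^{1-\gamma}\big]\le v_0Y_0<\infty.$$

Thus $Z_k^i\to1$ w.p.1. By (7) and Pinsker's inequality, $\Omega_k-P_k\to0$. Lemma V.1 completes the proof. ∎

*Remark 2.* A sensor can check (7) from its nominal weights and the beliefs it has received. The nominal weights always satisfy it. Any proposed weights can therefore be made safe by moving them toward the nominal ones until (7) holds. The budget grows with the conflict $-\log Z_k^i$, and the nominal convergence exponents are preserved.

## VI. Numerical Example

The mechanism is visible with a simple detector. Let $\Theta=\{\theta^*,\theta_0,\theta_1,\dots,\theta_{200}\}$, and let two sensors exchange beliefs by Chernoff fusion at every instant.

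One sensor takes no measurements. The other inspects a uniformly random $j\in\{1,\dots,200\}$ and records $j$ and whether an alarm sounds. The alarm probability is $3/4$ under $\theta_j$, $0.22$ under $\theta^*$, and $1/4$ under every other hypothesis.

This is the second case in the proof of Theorem V.3, with $d=\log3$ and no subtraction. The limiting weight of the measuring sensor is $w_1(\log3)\approx0.5453$ after an alarm and $0.4547$ otherwise. The limiting mean increments below are evaluated from the formulas, not simulated.

| Log-odds | Fusion rule | Mean increment |
|---|---|---|
| $\theta_0$ against $\theta^*$ | Bhattacharyya | $-1.23\times10^{-3}$ |
| $\theta_0$ against $\theta^*$ | Chernoff | $+1.43\times10^{-3}$ |
| $\theta_0$ against $\theta_j$, $j\ge1$ | Chernoff | $+1.29\times10^{-3}$ |
| $\theta_j$ against $\theta^*$, $j\ge1$ | Chernoff | $+1.4\times10^{-4}$ |

The last two rows are positive. By Lemma IV.3, from a common prior with $\pi(\theta_0)\gg\pi(\theta_j)\gg\pi(\theta^*)$, both sensors converge to $\theta_0$ with high probability. Moving the weight by less than $0.05$ reverses the direction of learning.

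## VII. Conclusion and Future Work

Avoiding double counting does not make WEP fusion statistically consistent. With three hypotheses, a regular pairwise rule can be universally consistent only if its profile is constant. This excludes Chernoff fusion and every Rényi rule other than Bhattacharyya fusion. The budget (7) nevertheless permits data-dependent trust without changing the convergence exponents.

We have not shown that a constant profile suffices for universal consistency, or that (7) is necessary. We have also not determined the fewest hypotheses for which Chernoff fusion fails when all exchanges are two-way. These questions remain open.

## References

[1] Y. Li, E. Zhou, and F. Zhang. A Distributed Bayesian Data Fusion Algorithm with Uniform Consistency. *IEEE Transactions on Automatic Control*, 2024. DOI 10.1109/TAC.2024.3375254.

[2] M. E. Campbell and N. R. Ahmed. Distributed Data Fusion: Neighbors, Rumors, and the Art of Collective Knowledge. *IEEE Control Systems Magazine*, 36(4):83–109, 2016.

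[3] R. P. S. Mahler. Optimal/Robust Distributed Data Fusion: A Unified Approach. *Proc. SPIE*, 4052:128–138, 2000.

[4] M. B. Hurley. An Information-Theoretic Justification for Covariance Intersection and Its Generalization. Technical Report 1074, MIT Lincoln Laboratory, 2001.

[5] N. Ahmed, J. Schoenberg, and M. Campbell. Fast Weighted Exponential Product Rules for Robust General Multi-Robot Data Fusion. *Robotics: Science and Systems VIII*, 2012.

[6] N. R. Ahmed. Decentralized Gaussian Mixture Fusion through Unified Quotient Approximations. arXiv:1907.04008, 2019.

[7] K. C. Chang, C.-Y. Chong, and S. Mori. Analytical and Computational Evaluation of Scalable Distributed Fusion Algorithms. *IEEE Transactions on Aerospace and Electronic Systems*, 46(4):2022–2034, 2010.

[8] A. Nedić, A. Olshevsky, and C. A. Uribe. Fast Convergence Rates for Distributed Non-Bayesian Learning. *IEEE Transactions on Automatic Control*, 62(11), 2017.

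[9] A. Lalitha, T. Javidi, and A. D. Sarwate. Social Learning and Distributed Hypothesis Testing. *IEEE Transactions on Information Theory*, 64(9), 2018.

[10] P. Molavi, A. Tahbaz-Salehi, and A. Jadbabaie. A Theory of Non-Bayesian Social Learning. *Econometrica*, 86(2):445–490, 2018.

[11] S. Oukaci, P. Rodríguez Farrés, and J. Cerquides. Non-Bayesian Social Learning with Heterogeneous and Time-Varying Aggregation Rules. arXiv:2610.13611, 2026.

[12] M. Üney, J. Houssineau, E. Delande, S. J. Julier, and D. E. Clark. Fusion of Finite Set Distributions: Pointwise Consistency and Global Cardinality. *IEEE Transactions on Aerospace and Electronic Systems*, 2019. arXiv:1802.06220.

[13] R. B. Thapa, A. Darijani, J. Beyerer, and S. Staab. Compositional Boundaries for Density Fusion. arXiv:2606.05871, 2026.

[14] J. von Neumann. Probabilistic Logics and the Synthesis of Reliable Organisms from Unreliable Components. In *Automata Studies*, Princeton University Press, 1956.

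[15] I. Waudby-Smith and A. Ramdas. Confidence Sequences for Sampling Without Replacement. *Advances in Neural Information Processing Systems*, 33, 2020.
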